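\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\BReg}{\mathsf{BReg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tracking Recurring Comparators in Online Convex Optimization\\ Is Hard under Lattice Assumptions}
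\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against a comparator that switches $k$ times among $m$ points of $\R^d$, exp-concave losses admit regret $O((md+k)\log T)$, while standard polynomial-time learners pay $O(d\log T)$ for every switch. \citet{abh} showed that a gap of $d^{1/2-o(1)}$ is unavoidable if hypergraphic planted clique is hard at every order.

We derive the same gap from learning with errors (LWE), whose hardness rests on worst-case lattice problems. Suppose that LWE with modulus $q\approx2^{n^\delta}$ cannot be solved in time $\poly(q)$, as is believed for every $\delta<1/2$. Then every polynomial-time learner pays $d^{2\delta-o(1)}$ per switch on instances with $m=2$ and $\log T=\Theta(d^\delta)$. This excludes a cost of $d^b+\log T$ per switch for every $b<1$, where planted clique gave $b<1/2$. The price is a subexponential horizon. For polynomial horizons we prove a smaller, superpolylogarithmic gap from LWE or from learning parity with noise. That gap persists when switches are confined to $k$ times known in advance.
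\end{abstract}

\section{Introduction}

An online learner $\A$ commits to a point $x_t$ of a convex set in $\R^d$, and only then sees the loss $f_t$ by which that point is judged. After $T$ rounds it is compared with a path $u_{1:T}$ through the regret
\[
\Reg_T(\A;u_{1:T})=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr).
\]
Environments often return to states they have visited before. \citet{bw} modelled this by paths that switch at most $k$ times and visit at most $m$ distinct points. With finitely many experts, their efficient learner pays once to find each of the $m$ points, and afterwards only $O(\log T)$ per switch.

For exp-concave losses on a continuous domain, running their algorithm on an exponentially large net gives regret $O((md+k)\log T)$. Standard efficient methods start afresh after each switch, at a cost of $O(d\log T)$. \citet{abh} proved the first separation in this setting. If hypergraphic planted clique (HPC) is hard for every order $r\ge4$, then a polynomial-time learner must pay $d^{1/2-o(1)}$ per switch, already for $m=2$. However, HPC is an average-case conjecture with no known support from a worst-case problem, and it fails in quasi-polynomial time. This raises the following question.
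\begin{center}
\itshape
How large a cost per switch is forced by standard cryptographic assumptions?
\end{center}

\subsection{Overview of Our Results}

We answer with two reductions. Both use $m=2$ and bounded rank-one quadratic losses on the unit ball, the class in the theorem of \citet{abh}.

\paragraph{Computational lower bound.}
Under subexponential LWE with exponent $\delta$, Theorem~\ref{thm:main} gives a cost of $\Omega(d^{2\delta}/\log d)$ per switch, at a horizon where an unrestricted learner pays $O(d^\delta)$. Known lattice algorithms are consistent with every $\delta<1/2$. In that range the theorem rules out a cost of
\[
d^b\log T\quad\text{for every }b<\tfrac12,
\qquad\text{and}\qquad
d^b+\log T\quad\text{for every }b<1,
\]
even with an additive $\poly(d)\log T$ term in the regret. The first statement recovers the planted-clique exponent from a lattice assumption. The second doubles it. Polynomial hardness of LWE already prevents matching the unrestricted rate up to a constant (Corollary~\ref{cor:rates}).

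\paragraph{Polynomial horizons and known boundaries.}
Theorem~\ref{thm:poly} treats $T=\poly(d)$. It rules out regret $\widetilde O(\poly(d)+k)$ if LWE, or learning parity with noise (LPN), needs time $2^{n^\gamma}$ for some $\gamma>1/2$. Under exponential hardness of continuous LWE (CLWE), it rules out every cost of the form $d^{o(1)}$ per switch.

This theorem has two features that the planted-clique reduction lacks. First, the comparator changes only between $k$ equal blocks known to the learner. The planted-clique comparator gains only $O(\sqrt{dk})$ when $k$ counts all blocks, which gives no separation. Second, for $\gamma$ near $1$ the theorem covers learners with running time $\exp(\log^{2-\varepsilon}T)$. Exhaustive search solves HPC of order $r\ge4$ on $N$ vertices in time $\exp(O(\log^{4/3}N))$.

\paragraph{What is not improved.}
Our theorems do not imply the theorem of \citet{abh}, which has the exponent $1/2$ and a polynomial horizon at once. Theorem~\ref{thm:main} does not exclude a cost of $\log^2T$ per switch. Theorem~\ref{thm:poly} excludes every power of $\log T$, but its gap is smaller than $\sqrt d$. Table~\ref{tab} compares the bounds.

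\begin{table}[htb]
\centering
\caption{Lower bounds on the polynomial-time cost per switch for $m=2$ and $k\ge d$. An unrestricted learner pays $O(\log T)$ in every row.}
\label{tab}
\small
\begin{tabular}{@{}lllcl@{}}
\toprule
Assumption & Horizon & Cost per switch & Known blocks & Source\\
\midrule
HPC, all $r\ge4$ & $\poly(d)$ & $d^{1/2-o(1)}$ & no & \citet{abh}\\
LWE, $q\approx2^{n^\delta}$, $\delta<\frac12$ & $2^{\Theta(d^\delta)}$ & $d^{2\delta}/\log d$ & no & Thm.~\ref{thm:main}\\
LPN or LWE, time $2^{n^\gamma}$ & $\poly(d)$ & $\exp(\log^{2-1/\gamma-o(1)}d)$ & yes & Thm.~\ref{thm:poly}\\
CLWE, time $2^{\Omega(n)}$ & $\poly(d)$ & not $d^{o(1)}$ & yes & Thm.~\ref{thm:poly}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From Modular Equations to Exp-Concave OCO}

After scaling, an LWE sample reveals the fractional part of $\ip aw$ up to small noise, where $w$ is secret. A comparator for a rank-one quadratic loss computes a real linear function, so it cannot discard the integer part. Switching offers two ways around this.

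One can guess the integer part and let the comparator rest at the origin when the guess is wrong. Alternatively, one can replace the periodic dependence on $\ip aw$ by a polynomial and let the comparator rest on the rare samples where the polynomial is inaccurate. The first method gives Theorem~\ref{thm:main} and the second gives Theorem~\ref{thm:poly}.

\subsection{Overview of the Hardness Reduction}

For a short secret in dimension $n$, the integer part of $\ip aw$ has only $\poly(n)$ possible values. The fractional part has about $\log q$ reliable binary digits. After a correct guess, one fixed linear predictor has constant advantage on each digit, given the digits before it. Guessing $O(\log n)$ bits therefore buys an advantage of order $\log q$.

We group about $\log q/\log n$ samples into a block. All guesses in a block are correct with probability at least $1/q$, so a horizon of $\poly(q)$ contains many such blocks. Each costs the comparator two switches and earns it $\Omega(\log^2q/\log n)$. A learner with small regret must earn much of this too. On uniformly random samples the digits are fair coins, and no learner earns anything in expectation. As in \citet{abh}, the learner's gain over the origin then distinguishes the two cases.

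\section{Related Work}

\paragraph{Tracking and long-term memory.}
Switching experts were studied by \citet{hw}, and recurring experts by \citet{bw}. \citet{hpt} extended long-term memory to multitask and kernel settings. The closest work to ours is \citet{abh}. We follow their formulation of the problem, their use of a comparator that alternates between one point and the origin, and their test based on the learner's gain.

\paragraph{Lattices and hardness of learning.}
LWE and its worst-case reduction are due to \citet{regev}. The view of modular equations as points near parallel hyperplanes appears in \citet{ad} and underlies CLWE \citep{brst}. Our guess of the integer part selects one such hyperplane. Lattice assumptions have given lower bounds for intersections of halfspaces \citep{ks}, sparse regression \citep{gvv}, and juntas and decision trees \citep{vardi}.

\paragraph{Polynomials that are accurate on most inputs.}
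Parity agrees with a low-degree polynomial outside a small set. \citet{daniely} used this fact to prove hardness of agnostic learning of halfspaces, and \citet{aw} used it to show that Hadamard matrices are not rigid. \citet{tiegel} gave a lattice version of the halfspace result using polynomial threshold functions. Theorem~\ref{thm:poly} borrows this idea, along with the cosine labels of \citet{szb}. The quadratic loss additionally requires bounds on the norms of the features and the predictor. The exceptional samples, on which the polynomial can be very large, are paid for with switches.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, $B_2^d$ is the unit ball, and $\log$ is the natural logarithm. The symbol $\widetilde O$ hides fixed powers of $\log(dT)$. For a sign vector $\xi$ of odd length, $\maj(\xi)$ is the sign of its sum.

\paragraph{Online learning protocol.}
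The decision set is $B_2^d$ and every loss has the form
\begin{equation}\label{eq:loss}
f_t(x)=\tfrac18\bigl(\ip{z_t}{x}-Y_t\bigr)^2,\qquad \norm{z_t}\le1,\quad Y_t\in\{-1,1\}.
\end{equation}
Such a loss takes values in $[0,1/2]$ and is $1/2$-Lipschitz. It is also $1$-exp-concave, meaning that $e^{-f_t}$ is concave, because
\[
\nabla^2f_t(x)-\nabla f_t(x)\nabla f_t(x)^\top=\tfrac1{16}\bigl(4-(\ip{z_t}x-Y_t)^2\bigr)z_tz_t^\top\succeq0.
\]
Learners may be randomized and know $d$, $k$ and $T$. Polynomial time means total time $\poly(d,T)$. A regret guarantee must hold for every fixed loss sequence, in expectation over the learner's coins.

\begin{definition}[Tracking regret]
$\Reg_T(\A;m,k)$ is the maximum of $\Reg_T(\A;u_{1:T})$ over paths in $B_2^d$ with at most $m$ distinct points and at most $k$ switches.
\end{definition}

\begin{definition}[Block regret]
Let $k<T$ divide $T$, and cut the horizon into $k$ equal intervals. $\BReg_T(\A;k)$ is the maximum of $\Reg_T(\A;u_{1:T})$ over paths that are constant on each interval and take values in $\{0,u\}$ for some $u\in B_2^d$.
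\end{definition}

Since $\BReg_T(\A;k)\le\Reg_T(\A;2,k)$, a lower bound on block regret also applies to tracking regret.

\begin{definition}[LWE and LPN]
Fix a prime $q$ and a noise distribution $\chi$ on $\Z$. In the \emph{planted} model a secret $s\in\Z_q^n$ is drawn uniformly once. Each sample is $(g,\ip gs+e\bmod q)$, with independent uniform $g\in\Z_q^n$ and $e\sim\chi$. In the \emph{null} model each sample is uniform on $\Z_q^n\times\Z_q$.

We speak of \emph{small-modulus LWE} if $q\le\poly(n)$ and the bias $\rho=\E\exp(2\pi ie/q)$ is real and bounded below by a positive constant. This includes LPN with any fixed noise rate $\tau<1/2$, where $q=2$ and $\rho=1-2\tau$.
\end{definition}

\begin{definition}[CLWE]
Fix $\beta=\beta(n)\in(0,1)$. The secret $s$ is a uniform unit vector in $\R^n$. A planted sample is $(g,\,2\sqrt n\ip gs+e\bmod1)$, with independent $g\sim N(0,I_n/2\pi)$ and $e\sim N(0,\beta^2/2\pi)$. In a null sample the second entry is uniform and independent of $g$. The bias is $\rho=\E\exp(2\pi ie)=\exp(-\pi\beta^2)$.
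\end{definition}

An algorithm \emph{solves} one of these problems if, for all large $n$, it names the model with probability at least $2/3$ in both cases. It may draw as many samples as its running time allows. A problem \emph{needs time} $F(n)$ if no algorithm solves it within that time.

\section{Upper Bounds}

Our lower bounds are measured against two known rates.

\begin{proposition}[\citealp{bw,hak,hs}]\label{prop:upper}
For losses \eqref{eq:loss} and $k\ge1$, an unrestricted learner achieves $\Reg_T(\A;m,k)=O((md+k)\log T)$, and a polynomial-time learner achieves $O(kd\log T)$.
\end{proposition}

\begin{proof}
Rounding a path to a $1/T$-net of size at most $(3T)^d$ costs $O(1)$. There are at most $(3T)^{md}(mT)^{k+1}$ rounded paths. By exp-concavity, exponential weights over them has regret at most the logarithm of their number. For the second claim, Follow-the-Leading-History without pruning \citep{hs}, run over Online Newton Step \citep{hak}, has regret $O(d\log T)$ on every interval. Sum this over the constant segments of the path.
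\end{proof}

\section{Computational Hardness for Exp-Concave Functions}

Our main assumption is subexponential LWE.

\begin{conjecture}[$\delta$-LWE]\label{conj}
Fix $\delta\in(0,1/2)$. There are primes $q=2^{\Theta(n^\delta)}$ and noise distributions supported on $[-n,n]$ for which no algorithm solves LWE in time $\poly(q)$.
\end{conjecture}

For rounded Gaussian noise of width $3\sqrt n$, the reduction of \citet{regev} turns an LWE solver into a quantum algorithm that approximates GapSVP and SIVP on every $n$-dimensional lattice within a factor $q\cdot\poly(n)$. Truncating this noise to $[-n,n]$ has negligible effect on $\poly(q)$ samples. Lattice reduction reaches such factors in time about $2^{n^{1-\delta}}$, up to logarithms in the exponent \citep{schnorr}. This is superpolynomial in $q$ for every $\delta<1/2$. These facts motivate the conjecture, and our proofs do not use them.

\begin{theorem}[Computational lower bound under LWE]\label{thm:main}
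Assume Conjecture~\ref{conj} for some $\delta$, and fix a rational $\theta\ge1$. No randomized polynomial-time learner guarantees
\[
\E[\Reg_T(\A;2,k)]=o\!\left(\frac{k\,d^{2\delta}}{\log d}\right)
\]
on all sequences of losses \eqref{eq:loss} with $k=\lceil d^\theta\rceil$ and $\log T=\Theta(d^\delta)$. On these instances an unrestricted learner has regret $O(kd^\delta)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix an integer $A\ge1$. If Conjecture~\ref{conj} holds for every $\delta<1/2$, then no polynomial-time learner guarantees either of the following bounds on $\E[\Reg_T(\A;2,k)]$ for all $d,k,T$:
\begin{enumerate}
\item[(a)] $O\bigl((d^A+kd^b)\log T\bigr)$ with $b<1/2$;
\item[(b)] $O\bigl(d^A\log T+k(d^b+\log T)\bigr)$ with $b<1$.
\end{enumerate}
Suppose only that, for every fixed $C\ge8$, LWE has no polynomial-time solver for some primes $q\in[n^C,2n^C]$ and some noise on $[-n,n]$. Then no polynomial-time learner guarantees $O((d^A+k)\log T)$.
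\end{corollary}

The next theorem concerns polynomial horizons. It is proved in Appendix~\ref{app}.

\begin{theorem}[Polynomial horizons and known boundaries]\label{thm:poly}
Fix a rational $\theta\ge1$. In each case below, no randomized polynomial-time learner guarantees
\[
\E[\BReg_T(\A;k)]=\widetilde O\bigl(k\,H(d)\bigr)
\]
on all sequences of losses \eqref{eq:loss} with $k=\lceil d^\theta\rceil$ and $T\le3kd^3$.
\begin{enumerate}
\item[(i)] Small-modulus LWE needs time $2^{n^\gamma}$ for some $\gamma\in(1/2,1)$, and $H(d)=\exp(\log^\nu d)$ with $0<\nu<2-1/\gamma$.
\item[(ii)] Small-modulus LWE needs time $2^{n/\log^An}$ for some $A>0$, and $H(d)=d^{1/(\log\log d)^{A+3}}$.
\item[(iii)] CLWE needs time $2^{cn}$ for some $c>0$, and $H(d)=d^{o(1)}$.
\end{enumerate}
Case (i) extends to running time $\exp(O(\log^\kappa T))$ whenever $\kappa\ge1$ and $\nu<2-\kappa/\gamma$.
\end{theorem}

For comparison, the algorithm of \citet{bkw} solves LPN in time $2^{O(n/\log n)}$, and LWE with small errors admits time $2^{O(n/\log\log n)}$ \citep[see the discussion in][]{ghh}. Neither contradicts the hypothesis of (i), or that of (ii) with $A>1$. The hypothesis of (iii) is more demanding. For inverse-polynomial $\beta$ it is supported by the quantum reduction of \citet{brst} from GapSVP and SIVP with polynomial factors, as in \citet{tiegel}.

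We now give the reduction behind Theorem~\ref{thm:main}. Its analysis rests on four lemmas, the last three of which are reused in the appendix. Throughout, $n$ is sufficiently large, the noise is supported on $[-n,n]$, and
\begin{equation}\label{eq:range}
q\ge n^8,\qquad 16\le k\le\sqrt q,\qquad d=n+1.
\end{equation}
We also set
\[
W=2n^2+3,\qquad K=\left\lfloor\frac{\log q}{\log W}\right\rfloor,\qquad P=\left\lfloor\tfrac12\log_2q\right\rfloor .
\]
Then $W^K\le q$ and $2^P\le\sqrt q$. Since $W\le n^3$, we have $K\ge\log q/(6\log n)$. Together with $P\ge\frac14\log q$, this gives
\begin{equation}\label{eq:KP}
KP\ge\frac{\log^2q}{24\log n}.
\end{equation}

\paragraph{Reduction construction.}
We first make the secret short, following \citet{acps}. Draw $n$ samples and write them as $(G_0,y_0)$, where the matrix $G_0$ has the vectors $g$ as rows. It is invertible except with probability at most $1/(q-1)$, and we assume that it is. Replace every later sample $(g,y)$ by
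\[
g'=-G_0^{-\top}g,\qquad y'=y+\ip{g'}{y_0}.
\]
Null samples remain uniform. In the planted model $y_0=G_0s+w$ for a noise vector $w\in[-n,n]^n$, and so $y'=\ip{g'}w+e\bmod q$. We condition on the first $n$ samples and on $s$, call $w$ the secret, and drop the primes.

Each sample $(g,y)$, with entries in $\{0,\dots,q-1\}$, now yields $P$ \emph{examples}. An example is a pair $(\phi,\sigma)\in\R^d\times\{-1,1\}$. Draw $\zeta,\omega$ uniformly from $[0,1)$ and a guess $j$ uniformly from the $W$ integers in $[-n^2-1,n^2+1]$, all independently. Put
\[
a=\frac gq,\qquad \bar y=\frac{y+\zeta}q+\omega\ \bmod1 .
\]
Let $\bar y=\sum_{p\ge1}\beta_p2^{-p}$ be the binary expansion, and let $\bar y_{<p}=\sum_{i<p}\beta_i2^{-i}$. For $p=1,\dots,P$, in this order, output
\begin{equation}\label{eq:example}
\phi_p=\Bigl(2^pa,\ \ 2^p(\omega-j-\bar y_{<p})-1\Bigr),\qquad \sigma_p=2\beta_p-1 .
\end{equation}
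A \emph{block} consists of the $KP$ examples from $K$ fresh samples. The reduction outputs $kW^K$ blocks. Every example satisfies $\norm{\phi_p}\le\sqrt q\,(\sqrt n+n^2+2)+1\le q$.

It remains to turn examples into losses. Let $B$ be an integer bounding $\norm\phi^2$ for all examples; here $B=q^2$. Put $R=2B^2+1$. For each example $(\phi,\sigma)$, draw a fresh uniform $\xi\in\{-1,1\}^R$ and play $R$ rounds of \eqref{eq:loss} with\footnote{We use real arithmetic for readability. Rounding the coordinates of $z$ toward zero to $O(\log T)$ bits changes the comparator's total loss by $o(1)$ and does not affect Lemma~\ref{lem:null}. Carrying out all sampling to $\poly(n,\log T)$ bits changes the success probability of the final test by $o(1)$. Our constants leave room for both errors.}
\begin{equation}\label{eq:rounds}
z=\frac{\phi}{\sqrt B},\qquad (Y_1,\dots,Y_R)=\sigma\maj(\xi)\,\xi .
\end{equation}
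The horizon is $T=kW^KKP(2q^4+1)$, so $q^4\le T\le q^6$.

\paragraph{Comparator and gain.}
Number all examples consecutively. For $v\in\R^d$ and a set $S$ of examples, define the \emph{score}
\[
\Gamma=\sum_{i\in S}\bigl(2\sigma_i\ip{\phi_i}v-\ip{\phi_i}v^2\bigr)
=\sum_{i\in S}\bigl(1-(\ip{\phi_i}v-\sigma_i)^2\bigr).
\]
Let $\eta=\E|\xi_1+\dots+\xi_R|/R$. The \emph{path of $(v,S)$} equals $u=\eta\sqrt B\,v$ on the rounds of examples in $S$, and equals $0$ on all other rounds. The advantage of this path and the gain of the learner are
\[
\Delta=\sum_{t=1}^T\bigl(f_t(0)-f_t(u_t)\bigr),\qquad G=\sum_{t=1}^T\bigl(f_t(0)-f_t(x_t)\bigr).
\]
We write $\E_0$ for expectation in the null model, and $\E_1$ for expectation in the planted model with the secret fixed. The first lemma finds a pair with a high score and few switches.

\begin{lemma}\label{lem:signal}
Fix $w\in[-n,n]^n$ and let $v=(w,1)$, so that $\norm v^2\le B$. In the planted model there is a set $S$, chosen without reference to the vectors $\xi$, such that the path of $(v,S)$ has at most $k$ switches and $\E_1\Gamma\ge kKP/8$.
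\end{lemma}

\begin{proof}
Consider one sample and put $\varepsilon=(e+\zeta)/q$. Then $2^P|\varepsilon|\le(n+1)/\sqrt q\le1/10$. Since $y\equiv\ip gw+e\pmod q$, there is an integer $j^*$ with
\[
\ip aw+\varepsilon+\omega=j^*+\bar y .
\]
The bound $|\ip aw|\le n^2$ gives $|j^*|\le n^2+1$. Call the sample \emph{correct} if $j=j^*$. This event has probability $1/W$ for every value of $(g,e,\zeta,\omega)$, so it is independent of those variables. In particular, $\bar y$ is uniform on $[0,1)$ conditionally on correctness, because of the shift $\omega$.

Let $r_p=2^p(\bar y-\bar y_{<p})-1$. It is uniform on $[-1,1)$ and its sign is $\sigma_p$, so $\E(r_p-\sigma_p)^2=1/3$. For a correct sample, \eqref{eq:example} gives
\[
\ip{\phi_p}v=2^p\bigl(\ip aw+\omega-j^*-\bar y_{<p}\bigr)-1=r_p-2^p\varepsilon .
\]
By the triangle inequality in $L^2$,
\begin{equation}\label{eq:digit}
\E_1\bigl[1-(\ip{\phi_p}v-\sigma_p)^2\,\big|\,\text{correct}\bigr]\ge1-\Bigl(\frac1{\sqrt3}+\frac1{10}\Bigr)^2\ge\frac12 .
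\end{equation}

Call a block \emph{active} if all its $K$ samples are correct. Let $S$ consist of the first $\lfloor k/2\rfloor$ active blocks, or of all active blocks if there are fewer. The path then switches at most $k$ times. The number of active blocks is binomial with mean $k$. By Chebyshev's inequality it is at least $k/2$ with probability at least $1-4/k\ge3/4$. As $\lfloor k/2\rfloor\ge k/3$, the expected number of blocks in $S$ is at least $k/4$.

Finally, condition on which samples are correct. This determines $S$, and \eqref{eq:digit} still applies to each example in $S$ because the samples are independent. Hence $\E_1\Gamma\ge(k/4)\cdot KP\cdot(1/2)$.
\end{proof}

The features must be scaled down to fit in the unit ball. The repetitions in \eqref{eq:rounds} make up for this.

\begin{lemma}\label{lem:rounds}
Let losses be built by \eqref{eq:rounds}. Suppose that $\norm v^2\le B$ and that the vectors $\xi$ are independent of $v$, $S$ and the examples taken together. Then the path of $(v,S)$ lies in $B_2^d$. If $\E\Gamma\ge0$, then $\E\Delta\ge\E\Gamma/24$.
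\end{lemma}

\begin{proof}
Let $X=\xi_1+\dots+\xi_R$, so that $\E X^2=R$ and $\E X^4\le3R^2$. H\"older's inequality gives $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$. Thus $\sqrt{R/3}\le\E|X|\le\sqrt R$, which means $1/3\le R\eta^2\le1$. In particular $\norm u\le\eta B\le B/\sqrt R<1$.

By symmetry $\E[\maj(\xi)\xi_t]=\eta$ for every $t$. So, given $v$, $S$ and the examples, each label of example $i$ has mean $\eta\sigma_i$. On the rounds of an example $i\in S$ we have $\ip zu=\eta\ip{\phi_i}v$. For every $x$,
\begin{equation}\label{eq:gain}
f_t(0)-f_t(x)=\tfrac18\bigl(2Y_t\ip{z_t}x-\ip{z_t}x^2\bigr).
\end{equation}
Taking $x=u$ and summing over these rounds yields $\E\Delta=(R\eta^2/8)\,\E\Gamma$.
\end{proof}

Call a random sequence of examples \emph{unpredictable} if each $\sigma_i$ is a uniform sign given $\phi_i$ and all earlier examples.

\begin{lemma}\label{lem:null}
If losses are built by \eqref{eq:rounds} from unpredictable examples, then every learner has $\E G\le0$. In the null model, the examples \eqref{eq:example} are unpredictable.
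\end{lemma}

\begin{proof}
Condition on the learner's coins, on $\phi_i$, and on all earlier examples and their vectors $\xi$. The sign $\sigma_i\maj(\xi)$ is then uniform and independent of the current $\xi$. So the $R$ labels of example $i$ are independent uniform signs. Each $Y_t$ therefore has mean zero given $z_t$ and $x_t$, and \eqref{eq:gain} shows that every round has nonpositive expected gain.

In the null model, $(y+\zeta)/q$ is uniform on $[0,1)$ and independent of $(g,\omega,j)$. The same then holds for $\bar y$, whose digits are thus independent fair bits. The vector $\phi_p$ and the earlier examples of the same sample depend only on $(g,\omega,j)$ and $\beta_1,\dots,\beta_{p-1}$. Different samples are independent, which proves the second claim.
\end{proof}

The last lemma converts a difference in expected gain into a test.

\begin{lemma}\label{lem:detect}
Suppose a reduction produces unpredictable examples in the null model. Suppose that for every secret the planted model has a pair $(v,S)$ as in Lemma~\ref{lem:rounds} with $\E_1\Gamma\ge\Gamma_0$, where $\Gamma_0>0$ is known. If a learner has expected regret at most $\Gamma_0/50$ against the path of $(v,S)$, then $O(1+T^2/\Gamma_0^2)$ runs of it identify the model with probability at least $3/4$.
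\end{lemma}

\begin{proof}
Put $\Lambda=\Gamma_0/50$. We have $G=\Delta-\Reg_T(\A;u_{1:T})$, so Lemma~\ref{lem:rounds} gives $\E_1G\ge\Gamma_0/24-\Lambda>\Lambda$. Lemma~\ref{lem:null} gives $\E_0G\le0$.

Run the reduction and the learner $\lceil4T^2/\Lambda^2\rceil$ times on fresh samples, and answer ``planted'' if the average gain exceeds $\Lambda/2$. For a fixed secret the runs are independent. Since $|G|\le T/2$, the average has variance at most $\Lambda^2/16$. Chebyshev's inequality bounds the error probability by $1/4$ in each model.
\end{proof}

Combining the lemmas gives an unconditional reduction, from which the theorem and its corollary follow.

\begin{proposition}\label{prop:red}
Let $n$ be large, assume \eqref{eq:range}, and let $T\in[q^4,q^6]$ be the horizon above. Suppose a polynomial-time learner guarantees
\[
\E[\Reg_T(\A;2,k)]\le10^{-4}\,k\,\frac{\log^2q}{\log n}
\]
on losses \eqref{eq:loss}. Then LWE with modulus $q$ and any noise on $[-n,n]$ is solved in time $\poly(q)$.
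\end{proposition}

\begin{proof}
Take $\Gamma_0=kKP/8$. By \eqref{eq:KP}, the assumed bound is at most $\Gamma_0/50$. The path of Lemma~\ref{lem:signal} always has at most two points and $k$ switches, and the losses do not depend on the learner's coins. So the guarantee bounds the expected regret against this path. Lemmas~\ref{lem:null} and~\ref{lem:detect} give a test running in time $\poly(T)=\poly(q)$. It succeeds with probability at least $3/4-1/(q-1)>2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be as in Conjecture~\ref{conj}, and set $d=n+1$ and $k=\lceil d^\theta\rceil$. For large $n$, condition \eqref{eq:range} holds, $\log T=\Theta(d^\delta)$, and $\log^2q/\log n=\Theta(d^{2\delta}/\log d)$. A learner with the stated guarantee would satisfy Proposition~\ref{prop:red} for all large $n$, contradicting the conjecture. The unrestricted bound is Proposition~\ref{prop:upper} with $m=2$ and $k\ge d$.
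\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Take $k=d^A$, and assume without loss of generality that $b\ge0$. Choose $\delta\in(b,1/2)$ for (a) and $\delta\in(b/2,1/2)$ for (b). When $\log T=\Theta(d^\delta)$, the two bounds are $O(kd^{b+\delta})$ and $O(k(d^b+d^\delta))$. Both are $o(kd^{2\delta}/\log d)$, so Theorem~\ref{thm:main} applies.

For the last claim, suppose the regret is at most $C_0(d^A+k)\log T$. On the instances of Proposition~\ref{prop:red} this is at most $12C_0k\log q$. Choose $C\ge\max\{8,\,2A+1,\,12\cdot10^4C_0\}$. Then \eqref{eq:range} holds for large $n$, and $\log q/\log n\ge C$. The proposition solves LWE in polynomial time, a contradiction.
\end{proof}

\section{Conclusion and Future Work}

The computational cost of tracking two recurring points does not depend on planted-clique assumptions. Subexponential LWE forces a factor $d^{1/2-o(1)}$ between efficient and unrestricted regret, and a cost of $d^{1-o(1)}$ per switch, at subexponential horizons. At polynomial horizons, LWE or LPN forces a superpolylogarithmic factor even when the block boundaries are known.

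We do not know whether these assumptions give a fixed power of $d$ at polynomial horizons. In case (iii) of Theorem~\ref{thm:poly}, the power produced by the proof shrinks as the learner's running-time exponent grows. It also remains open whether they force the full cost $d^{1-o(1)}\log T$. Our first reduction cannot show this, because lattice reduction solves LWE in time $\poly(q)$ once $\delta>1/2$.

\section*{AI Disclosure}

This paper was written by an AI model. Its proofs have not been independently refereed.

\appendix

\section{The Hardness Reduction for Polynomial Horizons}\label{app}

We put the source problems in a common form, build one example from each sample, and then apply Lemma~\ref{lem:detect}. Let $\rho_0>0$ be a constant lower bound on the bias $\rho$.

\subsection{A Common Form for the Samples}

\begin{lemma}\label{lem:form}
Let $\ell=n\lceil\log_2q\rceil^2$ for small-modulus LWE and $\ell=n$ for CLWE. Each sample can be efficiently rewritten as $(a,\bar y)\in\R^\ell\times\R/\Z$ with the following properties. In the null model, $\E_0[e^{2\pi i\bar y}\mid a]=0$. In the planted model, each secret determines $w\in\R^\ell$ with $\norm w^2\le\ell$ such that, for all $t>0$,
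\[
\E_1[e^{2\pi i\bar y}\mid a]=\rho\,e^{2\pi i\ip aw},\qquad
\Pr\bigl(|\ip aw|>t\bigr)\le2e^{-t^2/(2\ell)},\qquad
\Pr\bigl(\norm a^2>4\ell\bigr)\le e^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
For LWE, put $J=\lceil\log_2q\rceil$ and $\bar y=y/q$. Write $s_i=\sum_{j=0}^{J-1}2^jw_{ij}$ in binary. Let $a_{ij}\in[-1/2,1/2]$ be congruent to $2^jg_i/q$ modulo $1$, choosing between $\pm1/2$ by a fair coin when needed. Pad both vectors with zeros. Then $\ip aw\equiv\ip gs/q\pmod1$, which gives the planted identity, and $\norm w^2,\norm a^2\le\ell$. The sums $\sum_ja_{ij}w_{ij}$ are independent over $i$ and bounded by $J/2$ in absolute value. They are symmetric, since $g_i$ and $-g_i$ have the same law. Hoeffding's inequality gives the tail bound $2e^{-2t^2/\ell}$.

For CLWE, put $a=2g$, $w=\sqrt n\,s$ and $\bar y=y$. The coordinates of $a$ are independent centered Gaussians of variance $2/\pi<1$, which gives the first tail bound. The second follows from the Chernoff bound $\Pr(\chi^2_n>4n)\le(4e^{-3})^{n/2}\le e^{-n/2}$.

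In both null models, $\bar y$ is independent of $a$ and uniform on a nontrivial subgroup of $\R/\Z$.
\end{proof}

\subsection{Construction and Proof of Theorem~\ref{thm:poly}}

Choose positive integers $h,d$ and put $L=\lceil51\sqrt{\ell\log(8h)}\,\rceil$. We require
\begin{equation}\label{eq:cond}
L\le\ell,\qquad (69\ell/L)^L\le d,\qquad h\le d .
\end{equation}

\paragraph{Reduction construction.}
For $x\in\R^\ell$ and multi-indices $\alpha$ of total degree $|\alpha|\le L$, define
\[
\psi(x)_\alpha=\frac{(2\pi)^{|\alpha|/2}\,x^\alpha}{\sqrt{\alpha!}} .
\]
There are $\binom{\ell+L}{L}\le(2e\ell/L)^L\le d$ such indices, so we may regard $\psi(x)$ as a vector in $\R^d$. The multinomial theorem gives
\begin{equation}\label{eq:multi}
\sum_{|\alpha|=j}\psi(x)_\alpha\psi(x')_\alpha=\frac{(2\pi\ip x{x'})^j}{j!}.
\end{equation}
Hence, whenever $\norm x^2\le4\ell$,
\begin{equation}\label{eq:norm}
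\norm{\psi(x)}^2\le\sum_{j=0}^L\frac{(8\pi\ell)^j}{j!}\le\Bigl(\frac{8\pi\ell}L\Bigr)^L\sum_{j=0}^L\frac{L^j}{j!}\le\Bigl(\frac{8\pi e\ell}L\Bigr)^L\le d .
\end{equation}

Given a sample $(a,\bar y)$, draw a phase $\varphi$ uniformly from $\{0,\pi/2\}$, and then a sign $\sigma$ with mean $\cos(2\pi\bar y+\varphi)$. If $\norm a^2\le4\ell$, set
\[
\phi_\alpha=\cos(\varphi+|\alpha|\pi/2)\,\psi(a)_\alpha .
\]
Otherwise set $\phi=0$. The reduction outputs $k$ blocks of $h$ independent examples $(\phi,\sigma)$ and applies \eqref{eq:rounds} with $B=d$. The blocks have equal length, and $T=kh(2d^2+1)\le3kd^3$.

\begin{lemma}\label{lem:polysignal}
In the null model these examples are unpredictable. In the planted model, let $v=\rho\,\psi(w)$. Then $\norm v^2\le d$, and there is a union of blocks $S$, determined by $w$ and the vectors $a$, with $\E_1\Gamma\ge\rho^2kh/8$.
\end{lemma}

\begin{proof}
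In the null model, Lemma~\ref{lem:form} gives $\E_0[\sigma\mid a,\varphi]=0$. The examples are independent, so they are unpredictable. The bound on $v$ follows from \eqref{eq:norm}.

Call a planted sample \emph{good} if $\norm a^2\le4\ell$ and $|\ip aw|\le L/36$. We have $\ell^2\ge L^2\ge2601\,\ell\log(8h)$. By Lemma~\ref{lem:form}, a sample fails to be good with probability at most
\[
2e^{-L^2/(2592\,\ell)}+e^{-\ell/2}\le\frac1{4h}+\frac1{4h}.
\]
Let $S$ be the union of the blocks whose $h$ samples are all good. A union bound puts each block in $S$ with probability at least $1/2$, so $\E_1|S|\ge kh/2$.

Condition on all the vectors $a$, which fixes $S$. For a good sample, write $F=\cos(2\pi\ip aw+\varphi)$ and $Q=\ip\phi{\psi(w)}$. By \eqref{eq:multi}, $Q$ is the degree-$L$ Taylor polynomial of $t\mapsto\cos(2\pi t+\varphi)$ evaluated at $\ip aw$. Therefore
\[
|Q-F|\le\frac{(2\pi L/36)^{L+1}}{(L+1)!}\le\Bigl(\frac{2\pi e}{36}\Bigr)^{L+1}\le\frac12 .
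\]
Lemma~\ref{lem:form} gives $\E_1[\sigma\mid a,\varphi]=\rho F$, and averaging over the two phases gives $\E_\varphi F^2=1/2$. The expected score of the example is thus
\[
\rho^2\,\E_\varphi[2FQ-Q^2]=\rho^2\,\E_\varphi[F^2-(Q-F)^2]\ge\rho^2/4 .
\]
Summing over $S$ and removing the conditioning completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The path in Lemma~\ref{lem:polysignal} is admissible for block regret. Apply Lemma~\ref{lem:detect} with $\Gamma_0=\rho_0^2kh/8$. It shows that, under \eqref{eq:cond}, a learner with expected block regret $o(kh)$ solves the source problem in $\poly(d)$ runs. The total time is $\poly(d)$ for a polynomial-time learner, and $\exp(O(\log^\kappa d))$ for a learner with running time $\exp(O(\log^\kappa T))$.

It remains to choose $d$ and $h$. We use that $n\le\ell=O(n\log^2n)$, and that $L\log(69\ell/L)$ increases with $L$ on $[1,\ell]$.

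\emph{Case (i).} Polynomial time is the case $\kappa=1$. Choose rationals $\nu',\lambda$ with
\[
\nu<\nu'<2-\frac\kappa\gamma,\qquad \frac1{2-\nu'}<\lambda<\frac\gamma\kappa .
\]
Both are less than $1$. Set $d=\lceil\exp(n^\lambda)\rceil$ and $h=\lceil\exp(n^{\lambda\nu'})\rceil$. Then $L=O(n^{(1+\lambda\nu')/2}\log n)$ and $(1+\lambda\nu')/2<\lambda$. So $L\log(69\ell/L)=o(\log d)$, and \eqref{eq:cond} holds for large $n$. Since $\nu<\nu'$, the assumed regret is $o(kh)$. The resulting solver takes time $\exp(O(n^{\lambda\kappa}))=2^{o(n^\gamma)}$, a contradiction.

\emph{Case (ii).} Set $d=\lceil\exp(n/\log^{A+1/4}n)\rceil$ and $h=\lceil\exp(n/\log^{2A+3}n)\rceil$. Then $L=O(n/\log^{A+1/2}n)$ and
\[
L\log\frac{69\ell}L=O\!\left(\frac{n\log\log n}{\log^{A+1/2}n}\right)=o(\log d),
\]
so \eqref{eq:cond} holds for large $n$. Moreover $\log H(d)=O(n/\log^{2A+13/4}n)=o(\log h)$, so the assumed regret is $o(kh)$. The solver takes time $\poly(d)=2^{o(n/\log^An)}$, a contradiction.

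\emph{Case (iii).} Here $\ell=n$, and the solver takes time at most $d^C$, where $C$ depends only on $\theta$ and the learner. For a rational $\varepsilon\in(0,1/52)$, put $\mu=52\varepsilon\log(2/\varepsilon)$. Fix $\varepsilon$ so small that $C\mu<c\log2$. Set $d=\lceil e^{\mu n}\rceil$ and $h=\lceil e^{\varepsilon^2n}\rceil$. For large $n$ we have $L\le52\varepsilon n$, hence $L\log(69n/L)\le\mu n$, and \eqref{eq:cond} holds. As $h=d^{\Omega(1)}$ and $H(d)=d^{o(1)}$, the assumed regret is $o(kh)$. The solver takes time at most $2^{cn}$, a contradiction.
\end{proof}

\end{document}
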